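\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pot}{\operatorname{Pot}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The hierarchy of scales in reiterated homogenization of two convex phases with a linear range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two isotropic convex phases of arbitrary Orlicz growth are mixed in a prescribed proportion, in dimension $N\geq2$. The phases are linear for small fields, with different conductivities, and they leave the linear regime, if at all, in a $C^2$ and one-sided way. Unless both are linear, every additional scale is shown to produce a homogenized integrand that no periodic or stationary ergodic geometry with fewer scales produces, and a limit of these integrands cannot be obtained with finitely many scales. For two linear phases one scale is always enough. If the phases and their conjugates satisfy the $\triangle_2$ condition, periodic geometries can approximate the $n$-th integrand only by oscillating on at least $n$ scales.
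\end{abstract}

\bigskip\noindent{\it Keywords: Reiterated homogenization, convex function, Orlicz growth, $G$-closure, sequential laminate, rigidity.}\\
{\bf 35B27, 49J45, 74Q05, 74Q20}

\section{Introduction}

The two-scale convergence of Nguetseng \cite{Ng} and Allaire \cite{Al} was extended to several scales by Allaire and Briane \cite{AB}. Reiterated homogenization formulas are now known for integral functionals with standard growth \cite{Ba,BL,FZ}. Fotso Tachago, Nnang and Zappale \cite{FNZ} established the corresponding result for convex integrands with Orlicz growth; see also \cite{FGNZ}, and \cite{FNTW} for random media.

The reason given for this theory is that one microscopic scale does not describe hierarchical materials adequately. The convergence theorems, however, do not tell whether more scales lead to any new homogenized functional. For two linear isotropic conductors they do not: whatever is achieved by a laminate of high rank is also achieved, exactly, by a single periodic pattern. We show that this changes as soon as one of the conductors becomes nonlinear beyond a threshold. Then no finite number of scales is enough.

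More precisely, let $N\geq2$ and consider the functionals
\begin{equation*}
v\mapsto\int_\Omega\big[\chi^\varepsilon B_1(|Dv|)+(1-\chi^\varepsilon)B_2(|Dv|)\big]dx,\qquad
\chi^\varepsilon(x)=\chi\Big(\frac x\varepsilon,\dots,\frac x{\varepsilon^r}\Big).
\end{equation*}
Here $B_1,B_2$ are ${\rm N}$-functions which satisfy, for $i=1,2$, the following hypotheses:

\smallskip
$(H_1)$ $B_i(t)=\sigma_it^2/2$ on a maximal interval $0\leq t\leq t_i$, with $t_i\in(0,+\infty]$;

$(H_2)$ $\sigma_1\neq\sigma_2$;

$(H_3)$ if $t_i<+\infty$, then in a neighbourhood of $t_i$ the function $B_i(t)-\sigma_it^2/2$ is of class $C^2$ and does not change sign.

\smallskip\noindent
Both stiffening and softening are allowed, one phase may be linear, and the growth at infinity is arbitrary. An example is $B_i(t)=\sigma_i[t^2/2+(t-1)_+^3\log(2+t)]$.

A \emph{geometry with $r$ scales} is a measurable function $\chi:Y_1\times\dots\times Y_r\to\{0,1\}$. Each \emph{cell} $Y_s$ is a probability space with an ergodic action of $\R^N$. The geometry is \emph{periodic} if every $Y_s$ is the quotient of $\R^N$ by a lattice. We write $\E$ for the integral over the product of the cells and call $\theta=\E\chi$ the \emph{proportion} of $\chi$. The \emph{homogenized integrand} is defined by the reiterated cell formula
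\begin{equation}\label{cell}
f_\chi(\xi)=\inf_\Phi\ \E\big[\chi B_1(|\xi+\Phi|)+(1-\chi)B_2(|\xi+\Phi|)\big],\qquad \xi\in\R^N.
\end{equation}
In the periodic case $\Phi=D_{y_1}u_1(y_1)+\dots+D_{y_r}u_r(y_1,\dots,y_r)$, as in \cite{FNZ}; see Subsection \ref{cells} for the general case. No regularity is required of $\chi$. In particular, assemblages of inclusions of infinitely many sizes count as one scale.

\begin{theorem}\label{main}
Let $N\geq2$ and $\theta\in(0,1)$, and let $B_1,B_2$ satisfy $(H_1)$--$(H_3)$. All geometries below have proportion $\theta$.
\begin{itemize}
\item[(a)] Assume that $B_1,B_2$ are not both quadratic. For every $n\in\mathbb N$ there is a periodic geometry with $n$ scales whose homogenized integrand $g_n$ differs from that of every geometry, periodic or not, with fewer than $n$ scales. A subsequence of $(g_n)$ converges locally uniformly to a function $g_\infty$ which is not the homogenized integrand of any geometry with finitely many scales.
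\item[(b)] Assume that $B_1,B_2$ are both quadratic. Then every locally uniform limit of homogenized integrands, with any numbers of scales, is the homogenized integrand of a periodic geometry with one scale.
\end{itemize}
\end{theorem}

Thus, if $\mathcal G_n$ is the set of homogenized integrands with $n$ scales and proportion $\theta$, either $\mathcal G_1=\mathcal G_2=\cdots$ is closed, or $\mathcal G_1\subsetneq\mathcal G_2\subsetneq\cdots$ and the union is not closed. Part (b) is essentially classical. It is included to show that nonlinearity is the exact dividing line within our class of phases.

Under standard growth, the $g_n$ are limits of homogenized integrands of one-scale periodic geometries \cite{BB,Ba}. One could therefore suspect that (a) concerns exact equality only. In fact the approximating geometries must themselves develop $n$ scales. We say that a sequence $\chi_h:\R^N/\mathbb Z^N\to\{0,1\}$ \emph{oscillates on at most $r$ scales} if there are lengths $\varepsilon_{1,h},\dots,\varepsilon_{r,h}>0$ such that its Fourier coefficients satisfy
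\begin{equation}\label{bands}
\lim_{R\to\infty}\limsup_{h\to\infty}\sum\Big\{|\widehat\chi_h(k)|^2:\ k\neq0,\ \ \varepsilon_{s,h}|k|\notin[R^{-1},R]\text{ for all }s\Big\}=0 .
\end{equation}

\begin{theorem}\label{stable}
In the situation of Theorem \ref{main}(a), assume also that $B_1,B_2$ and their conjugates satisfy the $\triangle_2$ condition. Let $n\in\mathbb N\cup\{\infty\}$, and let $\chi_h:\R^N/\mathbb Z^N\to\{0,1\}$ have proportion $\theta$ and satisfy $f_{\chi_h}\to g_n$ pointwise. If $(\chi_h)$ oscillates on at most $r$ scales, then $r\geq n$.
\end{theorem}

Let us compare with earlier work. The linear two-phase $G$-closure was found by Murat and Tartar (see \cite{Ta}) and by Lurie and Cherkaev \cite{LC}. Optimal laminates can there be replaced by coated ellipsoids \cite{Mi,Ta} or by Vigdergauz-type inclusions \cite{GK,LJL}. The closest negative result we know is due to Allaire and Aubry \cite{AA}. In plane elasticity with voids, for principal stresses of opposite sign, they show that no periodic microstructure matches an optimal laminate of rank two. This separates two scales from one. We are not aware of a separation of all the levels for fixed phases. For differential inclusions, where the admissible gradients are given in advance, laminates of high order affect the scaling of surface energies \cite{RT}. Even there, a finite set of symmetric matrices may carry unexpected exact solutions \cite{Ki}. In our problem only the function $f_\chi$ is given.

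The proof has three steps. First, $g_n$ comes from a sequential laminate which attains the linear trace bound. By the equality case of that bound (compare \cite{LJL,Mi}), the linear fields of any competitor are described by one multiscale Hessian $M$, which we show to be bounded. Second, the behaviour of $g_n$ just outside its linear range determines the law of $M$. Reading field statistics from perturbations of the energy is a known idea \cite{IP}; here the laminate is designed so that each of its layers is the first to become nonlinear under some load. Third, this law gives equality in a family of Jensen inequalities for the quasiconvex function of \v Sver\'ak \cite{Sv}. From the equality case we deduce that one scale can undo at most one lamination. The linear range is essential to this argument, and we obtain nothing for phases such as pure power laws.

Section \ref{prel} fixes the notation and proves the results on stationary Hessians that we need. Section \ref{lam} constructs the laminates and contains the proofs of Theorem \ref{main}(a) and Theorem \ref{stable}. The linear case is treated in the Appendix.

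\section{Notation and Preliminaries}\label{prel}

All matrices are symmetric of order $N$, inequalities between them are those of quadratic forms, and $|M|$ is the Frobenius norm. We set
$$\mathcal T=\{M\geq0:\ \tr M=1\}.$$
A matrix is \emph{planar} if it vanishes outside its upper left $2\times2$ block.

\subsection{N-functions with a linear range}

An ${\rm N}$-function is a convex $B:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $B(t)/t$ tends to $0$ at $0$ and to $\infty$ at $\infty$. Its conjugate is $\widetilde B(t)=\sup_{s\geq0}(st-B(s))$. The $\triangle_2$ condition means that $B(2t)\leq CB(t)$ for large $t$; it implies polynomial growth.

Except in the Appendix, $B_1,B_2$ are not both quadratic. Exchanging the phases, which replaces $\theta$ by $1-\theta$, we may assume that $t_1\leq t_2$, and that $\sigma_1<\sigma_2$ if $t_1=t_2$. Dividing both functions by $\sigma_1$, we obtain
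\begin{equation}\label{norm}
\sigma_1=1,\qquad \sigma_2=1+\kappa,\qquad t_1<\Lambda t_2,\qquad\text{where }\Lambda:=\max\{1,1+\kappa\},
\end{equation}
with $t_1<\infty$, $\kappa>-1$ and $\kappa\neq0$. Put
$$\psi(t)=B_1(t)-\frac{t^2}2,\qquad \psi_*(t)=\frac{t^2}2-\widetilde B_1(t)=\inf_{s\geq0}\Big\{\psi(s)+\frac{(s-t)^2}2\Big\}.$$
By convexity $\widetilde B_i(t)=t^2/(2\sigma_i)$ for $t\leq\sigma_it_i$. In particular $\psi=\psi_*=0$ on $[0,t_1]$.

\begin{lemma}\label{onset}
For every $\omega\in(0,1/2)$ one has $\psi-2\omega|\psi|\leq\psi_*\leq\psi$ near $t_1$.
\end{lemma}

\begin{proof}
By $(H_3)$ there is an interval $[t_1-\eta,t_1+\eta]\subset(0,\infty)$ on which $\psi$ has one sign and $|\psi''|\leq\omega$. Let $|t-t_1|\leq\eta/2$, so that $|\psi'(t)|\leq\omega\eta/2$. Taylor's formula at the points $t\pm\psi'(t)/\omega$ gives Glaeser's inequality $\psi'(t)^2\leq2\omega|\psi(t)|$.

The function $s\mapsto\psi(s)+(s-t)^2/2$ is convex on $[0,\infty)$. Its second derivative is at least $1/2$ on our interval, and its derivative at $t$ has modulus less than $\eta/4$. Its minimum is therefore attained in the interval, and is at least $\psi(t)-\psi'(t)^2$. The choice $s=t$ gives the upper bound.
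\end{proof}

\subsection{Cells and test fields}\label{cells}

A \emph{stationary system} is a standard probability space $(Y,\PP)$ with a jointly measurable, measure preserving action $(T_x)_{x\in\R^N}$. We denote by $\av g$ the conditional expectation of $g$ with respect to the invariant sets. By the ergodic theorem, if $g\in L^2(Y)$, then for a.e.\ $y$
\begin{equation}\label{birk}
g(T_{Rx}y)\rightharpoonup\av g(y)\quad\text{weakly in }L^2_{\rm loc}(\R^N_x)\text{ as }R\to\infty .
\end{equation}
A cell is an ergodic stationary system.

We recall the Weyl decomposition on a cell \cite[Chapter 7]{JKO}. Let $\varphi$ range over the bounded functions mollified along the action. Then
$$L^2(Y;\R^N)=\R^N\oplus\Pot(Y)\oplus\operatorname{Sol}(Y),$$
where $\Pot(Y)$ is the closure of the fields $D\varphi$, and $\operatorname{Sol}(Y)$ is the closed span of the fields $D_i\varphi\,e_j-D_j\varphi\,e_i$. The realizations of fields in $\Pot(Y)$ are curl free. The projection onto $\Pot(Y)$ is the spectral multiplier $k\otimes k/|k|^2$, set equal to $0$ at $k=0$.

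On a product of cells we put
$$\Pot=\bigoplus_{s=1}^rL^2\big(Y_1\times\dots\times Y_{s-1};\Pot(Y_s)\big).$$
Bounded fields are dense in $\Pot$ and in $\Pot^\perp$. In \eqref{cell}, $\Phi$ ranges over the closure of $\Pot$ in $L^1$. Write $B_\chi=\chi B_1+(1-\chi)B_2$, and similarly $\widetilde B_\chi$. By Young's inequality,
\begin{equation}\label{dual}
\xi\cdot\E J-\E\widetilde B_\chi(|J|)\leq f_\chi(\xi)\leq\E B_\chi(|E|)
\end{equation}
for every $E\in\xi+\Pot$ and every bounded $J\in\Pot^\perp$.

Let $\E_s$ denote integration in $y_{s+1},\dots,y_r$, and let $\chi_s=\E_s\chi$. Applying the multiplier $k\otimes k/|k|^2$ in the variable $y_s$ to the scalar function $\chi_s$ gives a matrix field $\Gamma_s\chi$. Set $\Gamma\chi=\sum_s\Gamma_s\chi$. Then $\tr\Gamma_s\chi=\chi_s-\chi_{s-1}$, and $(\Gamma\chi)e$ is the orthogonal projection of $\chi e$ onto $\Pot$, for every $e\in\R^N$.

Given a matrix $A$, we shall use the test fields
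\begin{equation}\label{fields}
M=A+\Gamma\chi,\qquad E=(I+\kappa M)e,\qquad J=(1+\kappa)e+\kappa(M-\chi I)e .
\end{equation}
They satisfy $E\in(I+\kappa A)e+\Pot$ and $J\in\Pot^\perp$. Hence
\begin{equation}\label{q}
\E(E\cdot J)=\E E\cdot\E J=2q_A(e),
\end{equation}
where $q_A(e):=\frac12(I+\kappa A)e\cdot\big(I+\kappa A+\kappa(1-\theta)I\big)e$.

The linear conductivity is $\sigma=1+\kappa(1-\chi)$, and a direct computation gives $\sigma E-J=\kappa^2(1-\chi)Me$. Summing over an orthonormal basis of vectors $e$, we obtain the pointwise identities
\begin{equation}\label{trace}
\begin{aligned}
\sum_e\big(\sigma|E|^2-E\cdot J\big)&=\kappa^2(1-\chi)\big(\tr A-\theta+\kappa|M|^2\big),\\
\sum_e\big(\sigma^{-1}|J|^2-E\cdot J\big)&=-\kappa^2(1-\chi)\Big(\tr A-\theta+\frac{\kappa}{1+\kappa}|M|^2\Big).
\end{aligned}
\end{equation}

\begin{definition}
Let $\mu$ be a probability measure on $\{0\}\cup\mathcal T$ whose barycentre $A$ has trace $\theta$. A function $f$ is \emph{controlled by $\mu$} if, whenever $|e|\leq t_2$,
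\begin{equation}\label{control}
\int_{\mathcal T}\psi_*(|e+\kappa Me|)\,d\mu(M)\leq f(e+\kappa Ae)-q_A(e)\leq\int_{\mathcal T}\psi(|e+\kappa Me|)\,d\mu(M).
\end{equation}
\end{definition}

\begin{lemma}\label{controlled}
Suppose that $\tr A=\theta$ and that $M=A+\Gamma\chi$ takes its values in $\{0\}\cup\mathcal T$. Then $f_\chi$ is controlled by the law of $M$.
\end{lemma}

\begin{proof}
Since $\tr M=\chi$, we have $M=0$ and $E=e$ on $\{\chi=0\}$. The fields $E$ and $J=\sigma E$ are bounded, and $\E\sigma|E|^2=2q_A(e)$. Now \eqref{dual} becomes \eqref{control}.
\end{proof}

\subsection{Stationary Hessians and convex envelopes}

In this subsection the stationary system need not be ergodic. All statements may therefore be applied on invariant subsets.

A \emph{Hessian field} is a square integrable matrix field $H$ on $Y$, with bounded trace, such that for a.e.\ $y$ one has $H(T_xy)=D^2w_y(x)$ for some function $w_y$. Since $\Delta w_y$ is bounded, $w_y\in W^{2,p}_{\rm loc}$ for all finite $p$. We normalize the \emph{potential} $w_y$ by $w_y(0)=0$ and $Dw_y(0)=0$. From \eqref{birk} and the interior $C^{1,\alpha}$ estimate for the Laplacian,
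\begin{equation}\label{blow}
R^{-2}w_y(Rx)\to\tfrac12\av H(y)\,x\cdot x\quad\text{locally uniformly as }R\to\infty.
\end{equation}
The \emph{contact set} of $H$ is
$$C(H)=\{y:\ w_y\geq0\text{ on }\R^N\}.$$
Thus $T_xy\in C(H)$ exactly when $w_y$ lies above its tangent plane at $x$, that is, when $w_y$ agrees at $x$ with its convex envelope $\widehat w_y$.

\begin{lemma}\label{env}
Let $H$ be a Hessian field with $\tr H\leq b$, where $b$ is a constant.
\begin{itemize}
\item[(i)] If almost every $w_y$ has an affine minorant, then $D^2\widehat w_y(x)=\widehat H(T_xy)$ for a Hessian field $\widehat H$ such that
$$\widehat H\geq0,\qquad\tr\widehat H\leq b,\qquad\av{\widehat H}\leq\av H,\qquad\widehat H=H\text{ a.e.\ on }C(H).$$
\item[(ii)] If $\av H$ is positive definite a.e., then (i) applies, $\av{\widehat H}=\av H$, $\det\widehat H=0$ a.e.\ outside $C(H)$, and
\begin{equation}\label{abp}
\av{1_{C(H)}\det H}=\det\av H .
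\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) We drop the index $y$. The value $\widehat w(x)$ is the infimum of $\sum\alpha_iw(x_i)$ over the convex combinations $\sum\alpha_ix_i=x$. The mean of $w$ over a sphere of radius $\rho$ exceeds its value at the centre by at most $b\rho^2/(2N)$. Translating all the $x_i$ together, we see that the same holds for $\widehat w$. So $\Delta\widehat w\leq b$, and $D^2\widehat w$ is bounded by convexity.

Taking the envelope is a measurable operation which commutes with translations and with the addition of affine functions. It therefore defines a Hessian field $\widehat H$. The inequality $\av{\widehat H}\leq\av H$ follows from $\widehat w\leq w$ and \eqref{blow}. Finally, $D^2\widehat w=D^2w$ a.e.\ on $\{\widehat w=w\}$.

(ii) By \eqref{blow}, for each $\delta\in(0,1)$ the function $w$ has a convex minorant $\frac{1-\delta}2\av Hx\cdot x-C_\delta$. Hence (i) applies and $\av{\widehat H}=\av H$. The infimum defining $\widehat w(x)$ is now attained. If $\widehat w(x)<w(x)$, then $x$ is interior to a segment on which $\widehat w$ is affine, so $\det D^2\widehat w=0$ at almost every such point. By \eqref{birk} and the weak$*$ continuity of Jacobians, $\av{\det\widehat H}=\det\av{\widehat H}$. This is \eqref{abp}.
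\end{proof}

For a planar matrix $X$, let $F(X)$ be the determinant of its $2\times2$ block if $X\geq0$, and let $F(X)=0$ otherwise. This continuous function was introduced in \cite{Sv}. We need its Jensen inequality together with the equality case.

\begin{corollary}\label{sverak}
If $H$ is a bounded planar Hessian field, then $\av{F(H)}\geq F(\av H)$. If $\av{F(H)}=F(\av H)>0$ a.e., then $\{F(H)>0\}\subset C(H)$ up to a null set.
\end{corollary}

\begin{proof}
Let $\Pi$ be the projection onto the last $N-2$ coordinates. The potentials of $H$ depend only on $x_1,x_2$, so $C(H+\Pi)=C(H)$. On the invariant set where $F(\av H)>0$, formula \eqref{abp} for $H+\Pi$ reads $\av{1_{C(H)}F(H)}=F(\av H)$. Both assertions follow, since $F\geq0$.
\end{proof}

The next lemma will exclude concentration of the fields in a competitor. Comparing a function with its convex envelope in order to prove convexity is a method of Alvarez, Lasry and Lions \cite{ALL}.

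\begin{lemma}\label{positive}
Let $H$ be a Hessian field with $0\leq\tr H\leq1$ and $\av H\geq0$. For $\delta\in(0,1)$ set $Z=\{\tr H<1,\ \lambda_{\min}(H)<-\delta\}$. Then
$$\PP\big(\lambda_{\min}(H)<-(N+2)\delta\big)\leq(2/\delta)^N\,\PP(Z).$$
In particular, if $H\geq0$ a.e.\ on $\{\tr H<1\}$, then $H\geq0$ a.e.
\end{lemma}

\begin{proof}
Apply Lemma \ref{env}(ii) to $K=H+3\delta I$, with $b=1+3N\delta$, and put $G=K-\widehat K$. Then $\av G=0$ and $\tr G\geq\tr H-1\geq-1$. Let $C=C(\delta I-G)$. By the same lemma, $G\leq\delta I$ a.e.\ on $C$, and $\E[1_C\det(\delta I-G)]=\delta^N$.

We claim that $\tr G\geq0$ a.e.\ on $C\setminus Z$. This is clear where $\tr H=1$, and on $C(K)$, where $G=0$. At any other point outside $Z$ we have $K\geq2\delta I$, while $\widehat K$ has a unit null vector $v$. Then $Gv\cdot v\geq2\delta$, which is impossible on $C$.

It follows that $G\geq-(N-1)\delta I$, and hence $H\geq-(N+2)\delta I$, on $C\setminus Z$. By the arithmetic-geometric mean inequality, $\det(\delta I-G)$ is at most $\delta^N$ on $C\setminus Z$ and at most $2^N$ on $C\cap Z$. Thus
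$$\delta^N\leq\delta^N\PP(C\setminus Z)+2^N\PP(Z),$$
which gives the estimate.
\end{proof}

\begin{definition}
For probability measures $\mu,\mu'$ on matrices we write $\mu\prec\mu'$ if, on some stationary system, there is a Hessian field $H$ such that $\av H$ has law $\mu$ and $H$ has law $\mu'$.
\end{definition}

\section{Sequential laminates and the number of scales}\label{lam}

We begin by constructing the integrands $g_n$. For $k\in\mathbb N$ let
$$a_k=(1,k,0,\dots,0)\in\mathbb Z^N,\qquad\nu_k=a_k/|a_k|,\qquad Q_k=\nu_k\otimes\nu_k .$$
Let $\alpha_{kl}$ be the angle between $\nu_k$ and $\nu_l$, and set
$$\gamma_k=\inf_{l>k}\sin^2\alpha_{kl}>0,\qquad c_0=|(1+\kappa)^2-1|/(2\Lambda)>0.$$
By \eqref{norm} we can fix positive numbers $d_2,d_3,\dots$ such that
\begin{equation}\label{small}
\sum_{l>1}d_l<\theta,\qquad\Big(\Lambda-|\kappa|\sum_{l>1}d_l\Big)t_2>t_1,\qquad|\kappa|\sum_{l>k}d_l\leq\frac{c_0\gamma_k}4\quad(k\geq1).
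\end{equation}

Now fix $n\in\mathbb N\cup\{\infty\}$; all other indices are finite. Put $d_1=\theta-\sum_{2\leq l\leq n}d_l$, and for $0\leq k\leq n$ define
$$A_k=\sum_{k<l\leq n}d_lQ_l,\qquad\theta_k=\tr A_k .$$
For $1\leq k\leq n$ define
$$M_k=A_k+(1-\theta_k)Q_k,\qquad\lambda_k=\frac{d_k}{1-\theta_k},\qquad m_k=\lambda_k\prod_{l<k}(1-\lambda_l).$$
Then $M_k\in\mathcal T$, $0<\lambda_k<1$, and
\begin{equation}\label{split}
A_{k-1}=\lambda_kM_k+(1-\lambda_k)A_k,\qquad1-\lambda_k=\frac{1-\theta_{k-1}}{1-\theta_k}.
\end{equation}
Consequently $\sum_km_k=\theta$, and
$$\mu^n=(1-\theta)\delta_0+\sum_{1\leq k\leq n}m_k\delta_{M_k}$$
is a probability measure with barycentre $A_0$.

For finite $n$, let $S_k\subset\R^N/\mathbb Z^N$ be the set where the fractional part of $a_k\cdot y$ is less than $\lambda_k$. Consider the sequential laminate
$$\chi(y_1,\dots,y_n)=1-\prod_{k=1}^n\big(1-1_{S_k}(y_k)\big),$$
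and let $g_n=f_\chi$. It has proportion $\theta$. The term $\Gamma_k\chi$ equals $(1-\theta_k)(1_{S_k}(y_k)-\lambda_k)Q_k$ if $y_l\notin S_l$ for all $l<k$, and it vanishes otherwise. So $A_0+\Gamma\chi$ equals $M_k$ if $k$ is the first index with $y_k\in S_k$, and equals $0$ if there is no such index. By Lemma \ref{controlled},
\begin{equation}\label{gn}
g_n\text{ is controlled by }\mu^n .
\end{equation}
The $g_n$ are convex and locally uniformly bounded. We let $g_\infty$ be the locally uniform limit of a subsequence. Since $\mu^n\to\mu^\infty$ weakly, \eqref{gn} also holds for $n=\infty$.

\begin{proposition}\label{ident}
If $g_n$ is controlled by a measure $\mu$ with barycentre $A_0$, then $\mu=\mu^n$.
\end{proposition}

\begin{proof}
\emph{Step 1: each layer carries the largest field for some load.} Fix $k\leq n$. If $\kappa>0$ let $v=\nu_k$. If $\kappa<0$ let $v$ be a unit vector of the $(x_1,x_2)$ plane orthogonal to $\nu_k$. In both cases
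$$|v+\kappa Q_lv|^2=\Lambda^2-2\Lambda c_0\sin^2\alpha_{kl}.$$
Thus $|v+\kappa Q_lv|\leq\Lambda-c_0\sin^2\alpha_{kl}$, with equality for $l=k$. The operator norm of $M_l-Q_l$ is at most $\theta_l$. For $l\neq k$ and $j=\min\{k,l\}$, \eqref{small} therefore gives
$$|v+\kappa M_kv|-|v+\kappa M_lv|\geq c_0\gamma_j-2|\kappa|\theta_j\geq\frac{c_0}2\min_{i\leq k}\gamma_i .$$
In particular the $M_l$ are distinct. Using also the second inequality in \eqref{small}, we find a ball $U$ around $v$ such that, for all $e\in U$,
\begin{equation}\label{visible}
|e+\kappa M_ke|>\sup_{l\neq k}|e+\kappa M_le|,\qquad t_2|e+\kappa M_ke|>t_1|e| .
\end{equation}

\emph{Step 2: the onset of nonlinearity.} Fix $e\in U$. Let $\pi_1$ and $\pi_2$ be the images of $\mu^n|_{\mathcal T}$ and $\mu|_{\mathcal T}$ under $M\mapsto|e+\kappa Me|$. Let $\rho_i$ be the largest point of the support of $\pi_i$, and set
$$\rho=\max\{\rho_1,\rho_2\},\qquad s_0=t_1/\rho,\qquad I_i(s)=\int\psi(st)\,d\pi_i(t).$$
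By \eqref{visible}, $\rho_1=|e+\kappa M_ke|$, $\pi_1(\{\rho_1\})=m_k$ and $s_0|e|<t_2$. For $s$ close to $s_0$ we may thus apply \eqref{control} to $se$, for both measures. By Lemma \ref{onset}, and because $\psi$ has one sign near $t_1$, the middle term equals $(1+o(1))I_i(s)$ for $i=1,2$. Hence
\begin{equation}\label{ratio}
I_2(s)=(1+o(1))I_1(s)\qquad\text{as }s\downarrow s_0 .
\end{equation}

If $\rho_i<\rho$, then $I_i$ vanishes near $s_0$. If $\rho_i=\rho$, then $\int_{s_0}^{s_0+\eta}I_i(s)\,ds\neq0$ for all small $\eta>0$. Indeed, for $t$ close to $\rho$ the product $st$ sweeps a right neighbourhood of $t_1$, on which $\psi$ has one sign and, by the maximality of $t_1$, is not identically zero. So \eqref{ratio} forces $\rho_1=\rho_2$.

Let $\tau_l$ maximize $|\psi|$ on $[0,t_1+1/l]$. Then $\tau_l>t_1$, $\tau_l\to t_1$ and $\psi(\tau_l)\neq0$. By dominated convergence,
$$I_i(\tau_l/\rho)/\psi(\tau_l)\to\pi_i(\{\rho\}).$$
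Together with \eqref{ratio}, this proves that
$$\mu\big(\{M\in\mathcal T:\ |e+\kappa Me|=|e+\kappa M_ke|\}\big)=m_k\qquad\text{for all }e\in U.$$

\emph{Step 3.} For $M\in\mathcal T$ the matrix $I+\kappa M$ is positive definite. If $M\neq M_k$, then $(I+\kappa M)^2\neq(I+\kappa M_k)^2$, and the equality inside the braces holds only for a null set of vectors $e$. Averaging over $U$ gives $\mu(\{M_k\})=m_k$. Since $\sum_km_k=\theta=\mu(\mathcal T)$, we conclude that $\mu=\mu^n$.
\end{proof}

\subsection{Rigidity of the laminates}

We now show that $\mu^n$ cannot be reached in fewer than $n$ steps. For $1\leq k\leq n$ and $0<s\leq1$ introduce the test matrices
$$P_{k,s}=A_k-s\,d_{k+1}Q_{k+1}.$$
For $P=P_{k,s}$ the following facts hold.
\begin{itemize}
\item If $l\leq k$, then $A_l\geq P$. So $F(\cdot-P)$ is affine on the ray $A_l+[0,\infty)Q_l$. Moreover $F(M_l-P)>0$, because $\nu_l$ and $\nu_{k+1}$ are independent.
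\item If $k<l\leq n$, then $A_l\leq P$. So $F(\cdot-P)$ vanishes on that ray, and in particular at $M_l$.
\item $F(A_k-P)=0$ and $F(-P)=0$. For the latter, note that $P\geq0$ if $k<n$, while $P$ has rank one if $k=n$.
\end{itemize}
Iterating \eqref{split}, we deduce that
\begin{equation}\label{jensen}
\int F(M-P_{k,s})\,d\mu^n(M)=F(A_0-P_{k,s}).
\end{equation}

For a planar matrix $X$ consider the equations
\begin{equation}\label{system}
F(X-P_{k,s})=\sum_{l=1}^kp_l(X)\,F(M_l-P_{k,s}),\qquad1\leq k\leq n .
\end{equation}
For $s=1$ they form a triangular system with positive diagonal, which we use to define $p_l(X)$. Thus $p_l$ is a fixed linear combination of the functions $F(\cdot-P_{k,1})$, $k\leq l$. Let $\mathcal S$ be the set of planar $X$, with $0\leq X\leq I$, for which all $p_l(X)$ are nonnegative and \eqref{system} holds for all $s$. This set contains $0$ and every $M_l$. If $1\leq j<n$, $\tau\geq0$ and $X=A_j+\tau(1-\theta_j)Q_j$, the facts above and \eqref{split} give
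\begin{equation}\label{ray}
p_l(X)=0\ \ (l<j),\qquad p_j(X)=\tau,\qquad p_{j+1}(X)=\lambda_{j+1}(1-\tau).
\end{equation}

We call a Hessian field $H$ \emph{extremal} if it takes its values in $\mathcal S$ and
\begin{equation}\label{extremal}
\av{F(H-P_{k,s})}=F(\av H-P_{k,s})\qquad\text{for all }k,s .
\end{equation}
By linearity, in that case $\av{p_l(H)}=p_l(\av H)$ and $\av H\in\mathcal S$. Let $L_j$ be the closed segment from $A_j$ to $M_j$.

\begin{lemma}\label{onestep}
Let $1\leq j<n$. If $H$ is extremal and $\av H\in L_j\setminus\{A_j\}$ a.e., then $H\in L_j$ a.e.
\end{lemma}

\begin{proof}
Inclusions are meant up to null sets. Write $\av H=A_j+\tau(1-\theta_j)Q_j$, where $\tau$ is an invariant function with values in $(0,1]$. Abbreviate $p_l=p_l(H)\geq0$. By \eqref{ray},
\begin{equation}\label{means}
\av{p_j}=\tau,\qquad\av{p_{j+1}}=\lambda_{j+1}(1-\tau).
\end{equation}
Let $k\in\{j,j+1\}$. Then $F(\av H-P_{k,s})>0$, and by \eqref{system} we have $F(H-P_{k,s})>0$ wherever $p_k>0$. Corollary \ref{sverak} gives $\{p_k>0\}\subset C(H-P_{k,s})$. Letting $s\to0$ along a sequence in the definition of the contact set, we obtain
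\begin{equation}\label{contact}
\{p_j>0\}\subset C:=C(H-A_j),\qquad\{p_{j+1}>0\}\subset C':=C(H-A_{j+1}).
\end{equation}

\emph{Step 1: the envelope is one-dimensional.} Let $w_y$ be the potential of $K=H-A_j$. Since $\av{p_j}>0$, almost every orbit meets $C$, so $w_y$ has an affine minorant. By Lemma \ref{env}(i), $\widehat K\geq0$ and $\av{\widehat K}\leq\tau(1-\theta_j)Q_j$. Hence $\widehat Kv\cdot v=0$ for $v\perp\nu_j$, that is,
$$\widehat K=a\,(1-\theta_j)Q_j,\qquad a\geq0,\qquad\av a\leq\tau .$$
On $C$ we have $K=\widehat K$, so \eqref{ray} yields
\begin{equation}\label{onC}
p_j=a,\qquad p_{j+1}=\lambda_{j+1}(1-a)\qquad\text{on }C .
\end{equation}
Outside $C$ we have $p_j=0\leq a$. Comparing the means, we get $a=p_j$ a.e. In particular $\{a>0\}\subset C$.

\emph{Step 2: $C'\subset C$.} For a.e.\ $y$, the envelope $\widehat w_y(x)$ is the sum of an affine function and a convex function $\phi(x\cdot\nu_j)$. Let $\Sigma\subset\R$ be the support of $\phi''$. It is unbounded in both directions, by \eqref{birk} and $\av a>0$. By Step 1 and continuity, $w_y=\widehat w_y$ at all points $x$ with $x\cdot\nu_j\in\Sigma$.

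Let $y\in C'$. If $0\in\Sigma$, then $y\in C$. Otherwise consider the line through the origin, in the $(x_1,x_2)$ plane, which is orthogonal to $\nu_{j+1}$. It is not orthogonal to $\nu_j$. So it contains a segment $[x^-,x^+]$ around $0$ which $x\mapsto x\cdot\nu_j$ maps onto the closure of a component of $\R\setminus\Sigma$. On this segment $\widehat w_y$ is affine, and $\widehat w_y(x^\pm)=w_y(x^\pm)$.

The potential of $H-A_{j+1}$ is $w_y(x)+\frac12d_{j+1}(x\cdot\nu_{j+1})^2$. It is nonnegative, and it agrees with $w_y$ on our line. Therefore $\widehat w_y(x^\pm)\geq0$, whence $\widehat w_y(0)\geq0=w_y(0)$. This means that $y\in C$.

\emph{Step 3.} By \eqref{contact} and Step 2, $p_j=p_{j+1}=0$ outside $C$. Together with \eqref{onC} this gives
$$p_{j+1}+\lambda_{j+1}p_j=\lambda_{j+1}1_C .$$
By \eqref{means} the left-hand side has mean $\lambda_{j+1}$, so $C$ has full measure. Thus $H=A_j+a(1-\theta_j)Q_j$ a.e., and $a\leq1$ because $p_{j+1}\geq0$.
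\end{proof}

\begin{proposition}\label{rigid}
If $r\geq1$ and $\delta_{A_0}=\mu_0\prec\mu_1\prec\dots\prec\mu_r=\mu^n$, then $r\geq n$.
\end{proposition}

\begin{proof}
Let $H_i$ be a Hessian field which realizes $\mu_{i-1}\prec\mu_i$. By backward induction, every $\mu_i$ is carried by the compact convex set of planar matrices between $0$ and $I$. By Corollary \ref{sverak}, $\int F(X-P_{k,s})\,d\mu_i(X)$ is nondecreasing in $i$. By \eqref{jensen} it is constant. Hence each $H_i$ satisfies \eqref{extremal} a.e., first for rational $s$ and then, by continuity, for all $s$ at once. Since $\mu_r(\mathcal S)=1$, a second backward induction shows that all the $H_i$ are extremal.

Suppose that $r<n$. We claim that $\mu_i$ is carried by $L_1\cup\dots\cup L_i$ for $1\leq i\leq r$. By \eqref{split}, $A_{j-1}\in L_j\setminus\{A_j\}$. So either $i=1$ or the claim for $i-1$ implies that $\av{H_i}$ takes its values in $\bigcup_{j\leq i}(L_j\setminus\{A_j\})$. Lemma \ref{onestep}, applied on the invariant sets $\{\av{H_i}\in L_j\setminus\{A_j\}\}$, proves the claim for $i$.

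On $L_1\cup\dots\cup L_r$ the trace is at least $\theta_r>0$. This contradicts the fact that $\mu^n$ has an atom at $0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

Let $n\in\mathbb N\cup\{\infty\}$, and let $\chi$ be any geometry with $r$ scales and proportion $\theta$ such that $f_\chi=g_n$. We must prove that $r\geq n$. Define $M,E,J$ by \eqref{fields}, with $A=A_0$.

\emph{Step 1: $M=0$ on $\{\chi=0\}$.} By \eqref{gn}, $f_\chi(te+t\kappa Ae)=t^2q_A(e)$ for small $t$. Approximate $E$ and $J$ in $L^2$ by bounded fields $E'\in\E E+\Pot$ and $J'\in\Pot^\perp$. For small $t$, the fields $tE'$ and $tJ'$ stay in the linear ranges. Insert them in \eqref{dual}, divide by $t^2$, and let $E'\to E$, $J'\to J$. By \eqref{q} we obtain
\begin{equation}\label{linear}
\E\big(\sigma|E|^2-E\cdot J\big)\geq0,\qquad\E\big(\sigma^{-1}|J|^2-E\cdot J\big)\geq0 .
\end{equation}
Since $\tr A=\theta$, \eqref{trace} shows that $\kappa\,\E[(1-\chi)|M|^2]$ is both nonnegative and nonpositive. This proves the assertion.

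\emph{Step 2: $M\geq0$.} Let $X_s=\E_sM=A+\Gamma_1\chi+\dots+\Gamma_s\chi$. Let $\R^N$ act on the last factor of $Y_1\times\dots\times Y_s$. On this stationary system $X_s$ is a Hessian field, with
$$\av{X_s}=X_{s-1},\qquad\tr X_s=\chi_s\in[0,1].$$
For fixed $y_1,\dots,y_s$, the field $(M-X_s)e$ is the orthogonal projection of $\chi e$ onto the potential fields of the remaining variables. Since $\chi M=M$, this gives
$$0\leq\E_s|(M-X_s)e|^2=\E_s\big[\chi e\cdot(M-X_s)e\big]=(1-\chi_s)\,X_se\cdot e .$$
So $X_s\geq0$ wherever $\tr X_s<1$. Starting from $X_0=A\geq0$, Lemma \ref{positive} shows by induction that all $X_s$ are nonnegative. In particular $M=X_r\geq0$.

\emph{Step 3.} The field $M$ takes its values in $\{0\}\cup\mathcal T$. By Lemma \ref{controlled} its law controls $g_n$, and by Proposition \ref{ident} this law is $\mu^n$. The laws of $X_0,\dots,X_r$ form a chain as in Proposition \ref{rigid}. Hence $r\geq n$.\ \rule{0.5em}{0.5em}

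\subsection{Proof of Theorem \ref{stable}}

Define $M_h,E_h,J_h$ by \eqref{fields} for $\chi_h$, with $A=A_0$. By the Calder\'on--Zygmund inequality, $(M_h)$ is bounded in $L^p$ for every finite $p$. We pass to subsequences without relabelling, and let $\mu$ be the weak limit of the laws of $M_h$.

\emph{Step 1: $\mu=\mu^n$.} The functions $B_i$ and $\widetilde B_i$ have polynomial growth. So \eqref{dual} extends to $J_h$ by mollification. Since $\chi_h=\tr M_h$, all the integrands in \eqref{dual} and \eqref{q} are continuous functions of $M_h$ with polynomial growth. We can therefore pass to the limit. Both relations hold with $g_n$ in place of $f_\chi$, with $\chi=\tr M$, and with $\E$ replaced by integration against $\mu$.

Replace $e$ by $te$, divide by $t^2$ and let $t\to0$. Dominated convergence gives \eqref{linear} for $\mu$. By \eqref{trace}, $M=0$ holds $\mu$-a.e.\ on $\{\tr M=0\}$. For fixed $\delta$, the set $Z$ of Lemma \ref{positive} associated with $M_h$ thus has measure tending to zero. That lemma shows that $\mu$ is carried by $\{0\}\cup\mathcal T$. As in Lemma \ref{controlled}, the limit of \eqref{dual} now says that $\mu$ controls $g_n$. Proposition \ref{ident} gives $\mu=\mu^n$.

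\emph{Step 2: separating the scales.} We omit the index $h$ from the lengths. After reordering them and merging those which are comparable, which can only decrease $r$, we may assume that $\varepsilon_{s+1}/\varepsilon_s\to0$. Choose lengths
$$\ell_0\gg\varepsilon_1\gg\ell_1\gg\dots\gg\varepsilon_r\gg\ell_r,$$
where $\gg$ means that the ratio tends to infinity. Let $\mathcal A_\ell$ denote averaging over balls of radius $\ell$, and put $X_{s,h}=\mathcal A_{\ell_s}M_h$. Let $\mu_s$ be the weak limit of the laws of $X_{s,h}$.

The Fourier multiplier of $\mathcal A_\ell$ is a bounded continuous function of $\ell|k|$, equal to $1$ at $0$ and vanishing at infinity. Also $|\widehat M_h(k)|=|\widehat\chi_h(k)|$ for $k\neq0$. Parseval's identity and \eqref{bands} give $X_{0,h}\to A_0$ and $X_{r,h}-M_h\to0$ in $L^2$, so that $\mu_0=\delta_{A_0}$ and $\mu_r=\mu^n$. For $1\leq s\leq r$ they also give
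\begin{equation}\label{filters}
\begin{aligned}
&\lim_{\rho\to0}\limsup_h\|\mathcal A_{\rho\varepsilon_s}X_{s,h}-X_{s,h}\|_{L^2}=0,\\
&\lim_{\rho\to\infty}\limsup_h\|\mathcal A_{\rho\varepsilon_s}X_{s,h}-X_{s-1,h}\|_{L^2}=0 .
\end{aligned}
\end{equation}

\emph{Step 3: $\mu_{s-1}\prec\mu_s$.} Consider the Polish space
$$Y=\{w\in C^1(\R^N):\ w(0)=0,\ Dw(0)=0,\ 0\leq\Delta w\leq1\},$$
with locally uniform convergence of $w$ and $Dw$. The formula
$$T_xw(z)=w(x+z)-w(x)-Dw(x)\cdot z$$
defines a continuous action on $Y$. For $y$ uniformly distributed on the torus, let $\PP_h$ be the law of the element of $Y$ whose Hessian is $x\mapsto X_{s,h}(y+\varepsilon_sx)$. The measures $\PP_h$ are invariant. They are tight, by the $L^p$ bound with $p>N$ and Morrey's inequality. Let $\PP$ be a weak limit, which is again invariant.

The average $H^\rho(w)$ of $D^2w$ over $\{|x|<\rho\}$ is a continuous function on $Y$, by the divergence theorem. Its law under $\PP$ is therefore the limit of the laws of $\mathcal A_{\rho\varepsilon_s}X_{s,h}$. By invariance and Lebesgue differentiation, $H=\lim_{\rho\to0}H^\rho$ exists $\PP$-a.e., and $H(T_xw)=D^2w(x)$ for a.e.\ $x$. By Fatou's lemma $H\in L^2$, so $H$ is a Hessian field. By \eqref{birk}, $H^\rho\to\av H$ a.e.\ as $\rho\to\infty$. It now follows from \eqref{filters} that $H$ has law $\mu_s$ and $\av H$ has law $\mu_{s-1}$.

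Proposition \ref{rigid} yields $r\geq n$.\ \rule{0.5em}{0.5em}

\begin{remark}
Suppose that $B_1'(t)=B_2'(t)$ and $B_1(t)\neq B_2(t)$ for some $t>0$. Constant fields in \eqref{dual} give $f_\chi(\xi)=\theta B_1(t)+(1-\theta)B_2(t)$ for $|\xi|=t$, so $f_\chi$ determines the proportion. In that case Theorem \ref{main}(a) holds against competitors of any proportion.
\end{remark}

\section{Appendix}

Here we prove Theorem \ref{main}(b). Let $\sigma_1<\sigma_2$, and let $\sigma^-$ and $\sigma^+$ be the harmonic and arithmetic means of $\sigma_1,\sigma_2$ with weights $\theta,1-\theta$. The bounds of \cite{LC,Ta} for a matrix with eigenvalues $\beta_1,\dots,\beta_N$ are $\sigma^-\leq\beta_i\leq\sigma^+$ and
\begin{align}
\sum_{i=1}^N\frac1{\beta_i-\sigma_1}&\leq\frac1{\sigma^--\sigma_1}+\frac{N-1}{\sigma^+-\sigma_1},\label{lower}\\
\sum_{i=1}^N\frac1{\sigma_2-\beta_i}&\leq\frac1{\sigma_2-\sigma^-}+\frac{N-1}{\sigma_2-\sigma^+}.\label{upper}
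\end{align}
We use the following classical fact (\cite{Ta}; see also \cite[Chapter 7]{Mi}). Suppose that the eigenvalues of $S$ lie in $(\sigma_1,\sigma^+)$ and give equality in \eqref{lower} or in \eqref{upper}. Then there is a coated confocal ellipsoid, made of the two phases in proportion $\theta$, which is \emph{neutral} for $S$: inserting it in a medium of conductivity $S$ leaves every affine potential unchanged outside it.

\medskip
\begin{proof}[Proof of Theorem \ref{main}(b)]
By density, \eqref{dual} holds for square integrable fields, and $f_\chi(\xi)=\frac12S\xi\cdot\xi$ for some matrix $S$. We first check the bounds for our geometries. Constant fields give $\sigma^-I\leq S\leq\sigma^+I$. For either labelling of the phases, normalize $\sigma_1=1$, $\sigma_2=1+\kappa$, and define $A$ by
$$S=I+\kappa(1-\theta)(I+\kappa A)^{-1}.$$
Then $f_\chi(e+\kappa Ae)=q_A(e)$, so \eqref{linear} holds. By \eqref{trace}, $\kappa(\tr A-\theta)\leq0$. This is \eqref{lower} for the labelling with $\kappa>0$ and \eqref{upper} for the other one. The bounds pass to limits, so it remains to realize every $S$ which satisfies them. We take its eigenvectors as coordinate axes and a cube in these coordinates as cell.

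Suppose first that all $\beta_i<\sigma^+$. Move from $S$ along the segment towards $\sigma^+I$, which violates \eqref{upper}, until equality holds in \eqref{upper}. Call the resulting matrix $S^+$. If $S^+=S$, set $S^-=S$. Otherwise follow the straight line from $S^+$ through $S$ in the coordinates $(1/\beta_1,\beta_2,\dots,\beta_N)$. All eigenvalues decrease along it, so at $S$ or beyond we reach a matrix $S^-$ giving equality in \eqref{lower}. In both cases $S$ is the conductivity of a periodic layering of $S^+$ and $S^-$ with normal $e_1$, in which the fields are constant in each layer.

By Vitali's theorem, fill each layer of the cell, up to a null set, with disjoint scaled copies of the corresponding neutral ellipsoid. Replace the fields inside each copy by those of the neutral inclusion. The new fields are square integrable, solve the cell problem, and have the same averages. We have obtained a periodic geometry with one scale, proportion $\theta$ and conductivity $S$.

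If some eigenvalues equal $\sigma^+$, the others satisfy the same bounds in a lower dimension. At least one remains, by \eqref{upper}. We apply the construction in those variables and let the geometry be independent of the rest. If exactly one eigenvalue remains, it equals $\sigma^-$, and a simple laminate realizes $S$.
\end{proof}

\end{document}
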